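# How Much Randomness Can Direct Preference Learning Tolerate? A Cube-Root Law for Multi-Turn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-turn direct preference optimization (M-DPO) trains a tool-using agent without a reward, value or transition model. It rests on an identity that is exact for deterministic tools and acquires an error term when observations are random. We determine the statistical cost of this term for $d$-dimensional linear softmax policies in an unknown environment, with no coverage assumption and no resets. Let $\zeta$ bound the term, or whatever a given value network leaves unexplained of it. Let $\eta$ be the KL coefficient and put $\Gamma=d\zeta^2/\eta^2$. The optimal policy can be learned to any accuracy with polynomially many samples if $\Gamma=O(\log d)$, and in general cannot be if $\Gamma=\omega(\log^3 d)$. Throughout the range $\Gamma\le d^{3/5}$, the minimax sample complexity is $\exp(\widetilde\Theta(\Gamma^{1/3}))$ up to polynomial factors. The lower bound holds even for a learner that is given small realizable classes of values, rewards and transitions.

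## 1. Introduction

A language agent alternates between producing text and reading messages from an interpreter, a search engine or a user. Its feedback usually concerns the whole interaction. Xiong et al. (2024) extended direct preference optimization (Rafailov et al., 2023) to this setting. They decomposed the utility of a trajectory into the log-likelihood ratio of the optimal policy, a constant depending on the prompt, and a remainder which they call term (C). The remainder measures how lucky the external messages were. It vanishes for deterministic tools, which justifies the M-DPO loss. For random environments they proposed estimating it with a value network and using the estimate as a margin, and they left this case open.

This raises a quantitative question: *how much randomness can a learner that models only the policy absorb, and how accurate must the value network be?*

We answer it for linear softmax policies. The governing parameter is $\Gamma=d\zeta^2/\eta^2$, and the price of randomness is
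$$\exp\big(\widetilde\Theta(\Gamma^{1/3})\big)\qquad\text{for }\Gamma\le d^{3/5}.$$
The bounds behind this formula have three consequences.

- **Small randomness causes no error floor.** If term (C) is $O(\eta/\sqrt d)$, an $\epsilon$-optimal policy can be learned for every $\epsilon$ with polynomially many samples and no value network.
- **A fixed critic accuracy suffices in any environment.** However random the observations are, a margin accurate to $O(\eta/\sqrt d)$ gives the same guarantee. This accuracy does not depend on $\epsilon$, and the margin may be biased.
- **This accuracy is necessary up to a logarithm.** Beyond it, randomness much smaller than $\eta$ can keep every learner a constant away from optimal for superpolynomially many samples.

### 1.1. Problem Formulation

A prompt $s_1=x$ is drawn from $d_0$. At step $h\le H$ the agent chooses $a_h$ from a finite set. For $h<H$ it then receives $o_h\sim\mathbb P(\cdot|s_h,a_h)$ and moves to $s_{h+1}=(s_h,a_h,o_h)$. The kernel $\mathbb P$ is arbitrary and unknown. A trajectory $\tau$ has an unknown utility $u(\tau)\in[0,B]$. Given a reference policy $\pi_0$ with full support and $\eta\in(0,1]$, the objective is
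$$J(\pi)=\mathbb E_\pi\Big[u(\tau)-\eta\sum_{h=1}^H\log\frac{\pi(a_h|s_h)}{\pi_0(a_h|s_h)}\Big].$$

The optimal policy satisfies $\eta\log(\pi^*/\pi_0)=Q^*-V^*$, where
$$Q^*(s_H,a_H)=u(\tau),\quad Q^*(s_h,a_h)=\mathbb E[V^*(s_{h+1})\mid s_h,a_h],\quad V^*(s)=\eta\log\mathbb E_{a\sim\pi_0}e^{Q^*(s,a)/\eta}.$$
Summing over steps gives the decomposition of Xiong et al.:
$$u(\tau)=V^*(x)+\eta\sum_{h=1}^H\log\frac{\pi^*(a_h|s_h)}{\pi_0(a_h|s_h)}+C(\tau),\qquad C(\tau)=\sum_{h<H}\big[V^*(s_{h+1})-Q^*(s_h,a_h)\big].\tag{1}$$
Since $C$ has mean zero under every policy,
$$J(\pi^*)-J(\pi)=\eta\,\mathbb E_\pi\sum_{h=1}^H D_{\rm KL}\big(\pi(\cdot|s_h)\,\|\,\pi^*(\cdot|s_h)\big).\tag{2}$$

**Definition 1 (Protocol).** The learner draws prompts and runs trajectories on them, always from the beginning. It may submit two trajectories with the same prompt for a label, and may do so repeatedly. Each label independently prefers $\tau^2$ with probability $\sigma(u(\tau^2)-u(\tau^1))$, where $\sigma$ is the sigmoid. The *sample complexity* is the number of steps played plus the number of labels.

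**Assumption 1 (Policy realizability).** Features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ are known. Put $\pi_\theta(a|s)\propto\pi_0(a|s)e^{\langle\theta,\phi(s,a)\rangle}$. Then $\pi^*=\pi_{\theta^*}$ on reachable states for some $\|\theta^*\|\le R$, where $R\ge1$.

**Assumption 2 (Unexplained randomness).** A function $\widehat C$ and a number $\zeta$ are known such that $|C(\tau)-\widehat C(\tau)|\le\zeta$ for every feasible $\tau$.

The choice $\widehat C=0$ is direct learning with no value network. Deterministic tools have $\widehat C=0$ and $\zeta=0$.

**Notations.** We write $F_\theta(\tau)=\sum_h\log\frac{\pi_\theta(a_h|s_h)}{\pi_0(a_h|s_h)}$, which is $2H$-Lipschitz in $\theta$. We also put $L=\log(ed)$ and $\kappa=1/(2+e^B+e^{-B})$. The symbols $c_0,\dots,c_3$ denote positive absolute constants.

### 1.2. Related Work

**Multi-turn preference learning.** The regret bound of Xiong et al. (2024) allows random observations, but needs reward and transition classes satisfying eluder-type conditions. Xie et al. (2024) model only the policy, but assume deterministic dynamics and pay a trajectory-level exploration coefficient. Chen et al. (2025) learn from outcomes under coverability, together with Bellman completeness when the dynamics are random.

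The closest upper bound is due to Foster, Mhammedi and Rohatgi (2025). They learn MDPs with a linear regularized $Q^*$ in the *reset* model, where intermediate states can be revisited. To our knowledge, no polynomial guarantee was known for random environments without resets, coverage, or structural assumptions on the dynamics.

**Linear realizability.** Wen and Van Roy (2013) and Du, Lee, Mahajan and Wang (2020) show that a linear $Q^*$ can be learned in deterministic systems, with noiseless rewards or an action gap. Weisz, Amortila and Szepesvári (2021) and Wang, Wang and Kakade (2021) prove exponential lower bounds. Our hard instance borrows their nearly orthogonal actions, the shrinking signal of the former, and the random termination of the latter. The new ingredient is a set of offsets that makes term (C) telescope, so that it stays small on every trajectory.

**Techniques.** Amplification of errors by $\sqrt d$ is familiar from misspecified linear models (Du, Kakade, Wang and Yang, 2020; Lattimore, Szepesvári and Weisz, 2020). Our geometric lemma combines outlier removal (Dunagan and Vempala, 2004) with the tensor-power argument of Alon (2009). Choosing actions to preserve a potential is standard in balancing games (Spencer, 1977).

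## 2. Algorithms Development

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and suppose $\zeta\le c_0\eta$. By enlarging $\zeta$ we may assume $\zeta\ge c_0\eta/\sqrt d$. Set
$$\Delta=\frac{12\zeta}{\eta},\qquad \Lambda=c_1\Big[(\Gamma L^2)^{1/3}+\frac{\Gamma^2L^2}{d}+\log\frac{dHR\log(2/\delta)}{\kappa\eta\epsilon}\Big],\qquad W=e^\Lambda .$$
We first choose $c_0$ small and then $c_1$ large. In particular $\Delta\le1/20$, and $W$ exceeds each fixed polynomial in $d,H,R,1/\Delta,1/\eta,1/\epsilon,1/\kappa,\log(2/\delta)$ that appears below.

### 2.1. Exploration with a Fixed Candidate Set: Refutation or Coverage

For a pair of trajectories, the *M-DPO margin* of a candidate $\theta$ is $G(\theta)=F_\theta(\tau^2)-F_\theta(\tau^1)$. By (1), the utility difference determines $G(\theta^*)$ up to $2\zeta/\eta$. A pair is therefore informative when the candidates disagree about its margin by more than this.

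**Definition 2 (Splitting).** A function on a finite set $S$ is *$(t,\gamma)$-concentrated* if some closed interval of length $t$ contains its values on all but at most a $\gamma$ fraction of $S$. Otherwise it is *$(t,\gamma)$-split*.

The difficulty is that disagreement created at one step can be cancelled at later steps, which the learner cannot foresee or revisit. The next proposition overcomes this. It gives one policy that either carries a disagreement to the end of the episode or covers all candidates at once.

**Proposition 1 (Refutation or coverage).** Every nonempty finite subset $\mathcal V$ of the ball of radius $R$ has a subset $S$, with $|S|\ge|\mathcal V|/2$, for which the following holds. Let $\tau^1\sim\pi_0$. There are a policy $\pi^2$, depending only on $S$ and $\tau^1$, and disjoint observable events $\mathcal L$ and $\mathcal Q$, such that in every environment, for $\tau^2\sim\pi^2$:

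1. On $\mathcal L$, the margin $G$ is $(\Delta/2,W^{-17})$-split on $S$.
2. On $\mathcal Q$, the ratio $w(\theta)=\prod_h\frac{\pi_\theta(a_h|s_h)}{\pi^2(a_h|s_h)}$ is at most $W$ for all $\theta\in S$. Moreover,
$$\Pr\nolimits_\theta(\mathcal Q^c)\le W\Pr(\mathcal L)+W^{-2}\qquad\text{for all }\theta\in S,$$
where $\Pr_\theta$ is the law of the pair when $\tau^2\sim\pi_\theta$.

The cube root has a simple informal explanation. With about $e^k$ samples, a learner can importance-weight log-ratios up to $k$, and it can profit from refuting an $e^{-k}$ fraction of candidates. After outlier removal, a linear function that reaches $k$ on one candidate must reach about $k\sqrt{k/d}$ on such a fraction. The two abilities meet when $k\sqrt{k/d}\approx\zeta/\eta$, that is, when $k^3\approx\Gamma$.

### 2.2. Learning with Online Iterative Elimination

**Algorithm 1.** Let $\Theta$ be a $W^{-1}$-net of the ball of radius $R$, with $|\Theta|\le(3RW)^d$. Start with $\mathcal V=\Theta$ and repeat the following while $\mathcal V\neq\emptyset$.

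1. Take $S$ and $\pi^2$ from Proposition 1, and collect $W^8$ pairs on fresh prompts.
2. Label each pair $W^8$ times. Clip the winning frequency of $\tau^2$ to $[\sigma(-B),\sigma(B)]$, and let $y$ be its image under $\sigma^{-1}$.
3. If $\mathcal L$ holds for some pair, use that pair to delete every $\theta\in\mathcal V$ with
$$\big|y-\widehat C(\tau^2)+\widehat C(\tau^1)-\eta G(\theta)\big|>3\zeta.$$
4. Otherwise, score each $\theta\in S$ by the sample mean of $\mathbf 1_{\mathcal Q}\,w(\theta)\,(y-\eta F_\theta(\tau^2))$, and remove $S$ from $\mathcal V$.

Output the policy with the highest score.

Identity (1) is used only to refute candidates. The scores come from importance sampling, which is why neither term (C) nor the bias of $\widehat C$ limits the final accuracy.

### 2.3. Theoretical Result

**Theorem 1 (Upper bound).** Suppose Assumptions 1 and 2 hold with $\zeta\le c_0\eta$. With probability at least $1-\delta$, Algorithm 1 returns $\widehat\pi$ with $J(\widehat\pi)\ge J(\pi^*)-\epsilon$. Its sample complexity is at most
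$$\operatorname{poly}\Big(d,H,R,\frac1\eta,\frac1\epsilon,\frac1\kappa,\log\frac1\delta\Big)\cdot\exp\Big(O\Big((\Gamma L^2)^{1/3}+\frac{\Gamma^2L^2}{d}\Big)\Big).$$

**Theorem 2 (Lower bound).** Let $k$ be an integer with
$$3\le k\le c_3\min\{\Gamma^{1/3},\,d,\,\eta^{-1/2}\},\qquad H\ge k+\log_2(1/\eta).$$
There are $2^k$ environments satisfying Assumptions 1 and 2, with common $\phi$ and $\pi_0$ and with $B=1$, $R=1/\eta$, $\widehat C=0$, for which the following holds. Any learner that returns a $2^{-11}$-optimal policy with probability at least $1/2$ in each of them has sample complexity at least $2^k/8$.

The learner in Theorem 2 may know the list of environments. It then has realizable value, reward and transition classes of size $2^k$. So the ability to *represent* the correct margin is not enough, whereas by Theorem 1 *having* a sufficiently accurate margin is.

Substituting one scaling of the parameters into both theorems gives the following.

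**Corollary 1 (Cube-root law).** Let $N^*$ be the minimax sample complexity for $B=1$, $H=R=1/\eta=d$, $\epsilon=2^{-11}$ and $\delta=1/2$. As $d\to\infty$, $N^*$ is polynomial in $d$ if $\Gamma=O(\log d)$ and superpolynomial if $\Gamma=\omega(\log^3d)$. For $\log^3d\le\Gamma\le d^{3/5}$,
$$\Omega(\Gamma^{1/3})\le\log N^*\le O(\Gamma^{1/3}\log^2d).$$

Assumption 2 is used only on the trajectories collected. It may therefore fail with probability $W^{-O(1)}\delta$ under each policy, for a suitable constant exponent. A bound on the variance of $C$ averaged over prompts cannot replace it. Placing the instance of Theorem 2 on a prompt of probability $p$ makes that variance at most $p$, yet accuracy $2^{-11}p$ remains just as costly.

Reusing trajectories in comparisons is also unavoidable. The reason is the non-identifiability under hidden context noted by Siththaranjan et al. (2024).

**Proposition 2.** For all $\zeta>0$ and $\eta\in(0,1]$ there is an $\epsilon>0$ with the following property. No learner that uses each trajectory in at most one label can return an $\epsilon$-optimal policy with probability $2/3$ and bounded sample complexity. This holds already for $d=B=R=1$ and $H=2$.

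## 3. Conclusion, Limitation, and Future Research Direction

For linear softmax policies, the boundary of polynomial learnability lies at unexplained randomness $\eta/\sqrt d$, up to logarithms. Just beyond it, the cost grows as $\exp(\widetilde\Theta(\Gamma^{1/3}))$.

The exact exponent remains open for $\zeta\gg\eta d^{-1/5}$. There Theorem 2 still gives hardness, but the two bounds do not match. Algorithm 1 is a statistical construction: it enumerates a net, and its polynomial factor has large degree. The hard instance has exponentially many actions, as is the case when an action is a whole turn. Efficient algorithms, nonlinear policy classes, and a matching lower bound for small vocabularies are natural next steps.

## A. Omitted Theoretical Proofs

### A.1. Proof of Proposition 1

Take $S$ and $K^2=c_2(1+dL^2/\Lambda)$ from Lemma 3 in Appendix B, and let $\rho$ be uniform on $S$. We have
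$$K^2\Delta^2=c_2\Big(\Delta^2+\frac{144\,\Gamma L^2}{\Lambda}\Big),\qquad K^2\Delta^4=c_2\Big(\Delta^4+\frac{144^2\,\Gamma^2L^2}{d\Lambda}\Big).$$
The choice of $c_0$ and $c_1$ therefore ensures
$$K(7\Delta+1400\Delta^2\Lambda)\le\Lambda.\tag{3}$$

While $\tau^2$ is being generated, the *running margin* of $\theta$ is the sum of $\log(\pi_\theta/\pi_0)$ over the actions taken so far, minus $F_\theta(\tau^1)$. A state is *loud* if some action would make the running margin $(\Delta,W^{-15})$-split, and *quiet* otherwise. A *run* is a maximal stretch of consecutive quiet states.

Within a run, number the steps $j=1,2,\dots$, and let $G_0$ be the running margin at its start. A superscript $a$ denotes the value a quantity would take if $a$ were played at step $j$. We drop it for the action actually played. Put $w_0\equiv1$ and
$$p_j(a)=\mathbb E_\rho\big[w_{j-1}(\theta)\pi_\theta(a|s_j)\big],\qquad w_j^a(\theta)=w_{j-1}(\theta)\frac{\pi_\theta(a|s_j)}{p_j(a)}.$$
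Then $\mathbb E_\rho w_j^a=1$ and $\mathbb E_{a\sim p_j}w_j^a=w_{j-1}$. Also, $\log w_j^a$ differs from $G_j^a-G_0$ by a constant independent of $\theta$.

Call $\theta$ *typical at $j$* if, for every $1\le i\le j$,
$$|w_{i-1}(\theta)-1|\le5\Delta\quad\text{and}\quad p_i\{a:|w_i^a(\theta)-1|>5\Delta\}\le W^{-7}.$$
Define
$$D_j(\theta)=\sum_{i\le j}D_{\rm KL}\big(p_i\,\|\,\pi_\theta(\cdot|s_i)\big),\qquad \chi(w)=\Big(1-\frac{(w-1)^2}{100\Delta^2}\Big)_+,$$
$$Z_j^a=e^{-j/H}\,\mathbb E_\rho\Big[\mathbf 1\{\theta\text{ typical at }j\}\;e^{D_j(\theta)/(200\Delta^2)}\,\chi(w_j^a(\theta))\Big],\qquad Z_0=1.$$
The potential $Z$ is large only if candidates have accumulated much divergence while their weights stayed near one.

**Lemma 1.** At step $j$ of a run, suppose that $w_i\le W$ on $S$ for all $i<j$. Then:

- (a) $w_j^a\le W^2$ on $S$ for every $a$;
- (b) $\mathbb E_{a\sim p_j}Z_j^a\le Z_{j-1}$;
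- (c) if $Z_j^a\le W^4$, then $w_j^a\le W$ on $S$.

*Proof.* **Step 1: one-step ratios.** Let $s$ be a quiet state. The linear function $\theta\mapsto\langle\phi(s,a)-\phi(s,a'),\theta\rangle$ is a difference of two concentrated running margins, so it is $(2\Delta,2W^{-15})$-concentrated. By Lemma 3 and (3), its range on $S$ has length at most $2K\Delta\le\Lambda$.

Hence, for $\theta,\theta'\in S$, the function $a\mapsto\log\frac{\pi_\theta(a|s)}{\pi_{\theta'}(a|s)}$ has oscillation at most $\Lambda$. It takes a nonnegative and a nonpositive value, so its absolute value is at most $\Lambda$. Each $p_i$ is a mixture of these policies, which gives
$$W^{-1}\le\pi_\theta(a|s_i)/p_i(a)\le W.\tag{4}$$
This proves (a).

**Step 2: the initial margin is concentrated.** For each $a$, let $E_a\subset S$ be a set of mass at most $W^{-15}$ outside which $G_1^a$ lies in an interval of length $\Delta$. By Fubini's theorem and Markov's inequality, all but a $W^{-12}$ fraction of $\theta$ satisfy $p_1\{a:\theta\in E_a\}\le W^{-3}$.

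Take two such candidates $\theta,\theta'$. Whenever neither lies in $E_a$,
$$\pi_\theta(a|s_1)\le e^{G_0(\theta')-G_0(\theta)+\Delta}\,\pi_{\theta'}(a|s_1).$$
By (4), these actions have $\pi_\theta$-probability at least $1-2W^{-2}$. Summing over them gives $G_0(\theta)-G_0(\theta')\le2\Delta$. Thus $G_0$ is $(2\Delta,W^{-12})$-concentrated.

**Step 3: most weights are near one.** Fix $i\le j$ and an action $a$. By Step 2 and quietness, $\log w_i^a$ lies in some interval $[b,b+3\Delta]$ outside a set of mass $2W^{-12}$. Since $\mathbb E_\rho w_i^a=1$ and $w_i^a\le W^2$,
$$e^b(1-2W^{-12})\le1\le e^{b+3\Delta}+2W^{-10}.$$
The interval is therefore contained in $[-4\Delta,4\Delta]$, and
$$\rho\{|w_i^a-1|>5\Delta\}\le2W^{-12}.\tag{5}$$
Applying Fubini and Markov at each step, the candidates that are not typical at $j$ have mass at most $4HW^{-5}\le W^{-4}$.

**Step 4: proof of (b).** Fix $\theta$ typical at $j$. Write $w=w_{j-1}(\theta)$, $X(a)=\pi_\theta(a|s_j)/p_j(a)-1$, and
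$$D=D_j(\theta)-D_{j-1}(\theta)=\mathbb E_{p_j}[X-\log(1+X)].$$
Call $a$ bad if $|w_j^a(\theta)-1|>5\Delta$. The bad actions have probability at most $W^{-7}$.

For the other actions, $1+X\ge3/5$, so $X-\log(1+X)\le X^2$. For bad actions this expression is at most $W$, by (4). Thus $D\le\mathbb EX^2+W^{-6}$.

On actions that are not bad, $\chi(w_j^a)$ equals the parabola that defines it. On bad actions it exceeds the parabola by at most $W^4/(100\Delta^2)$. Also $\mathbb E(w_j^a-1)^2=(w-1)^2+w^2\mathbb EX^2$ and $w^2\ge1/2$. Consequently,
$$\mathbb E_{p_j}\chi(w_j^a)\le\chi(w)-\frac{D}{200\Delta^2}+\frac{2W^{-3}}{100\Delta^2}\le\chi(w)\exp\Big(-\frac{D}{200\Delta^2}+\frac1H\Big),$$
where the last step uses $3/4\le\chi(w)\le1$.

Neither $D_j$ nor typicality at $j$ depends on $a$, and typicality at $j$ implies typicality at $j-1$. Multiplying by $e^{D_j/(200\Delta^2)-j/H}$ and averaging over $\theta$ proves (b).

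**Step 5: proof of (c).** Suppose $Z_j^a\le W^4$. Consider the typical candidates with $|w_j^a-1|\le5\Delta$ and $D_j>1400\Delta^2\Lambda$. Each contributes at least $\frac{3}{4e}W^7$ inside $Z_j^a$, so together they have mass at most $4W^{-3}$. By Step 3, the function $f=\log w_j^a+D_j$ therefore satisfies
$$\rho\{|f|>7\Delta+1400\Delta^2\Lambda\}\le W^{-1}.$$
The softmax normalizers cancel in $f$. With $a_j=a$,
$$f(\theta)=\Big\langle\sum_{i\le j}\big(\phi(s_i,a_i)-\mathbb E_{a'\sim p_i}\phi(s_i,a')\big),\,\theta\Big\rangle+\text{const}.$$
So $f$ is affine, with gradient of norm at most $2H$. Lemma 3 and (3) give $f\le\Lambda$ on all of $S$. Since $D_j\ge0$, we conclude that $w_j^a\le W$. ∎

**The policy $\pi^2$.** At a loud state, play an action witnessing that it is loud. Before the first loud state, sample $a\sim p_j$.

It remains to specify the policy in a run that follows a loud state. There $G_0$ is $(\Delta,W^{-15})$-split. Let $b$ be the least value with $\rho\{G_0\le b\}\ge W^{-15}/2$, and put
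$$A^-=\{G_0\le b\},\qquad A^+=\{G_0>b+\Delta\}.$$
Both sets have mass at least $W^{-15}/2$. Define
$$P_j^a=\mathbb E_\rho[w_j^a\mid A^+]-(1-\Delta/4)\,\mathbb E_\rho[w_j^a\mid A^-],$$
and play an action maximizing $P_j^a-\frac\Delta8Z_j^a$.

**Lemma 2.** Throughout a run that follows a loud state, the running margin is $(\Delta/2,W^{-17})$-split, whatever the observations are.

*Proof.* We show by induction that $w_j\le W$ and $P_j-\frac\Delta8Z_j\ge\frac\Delta8$. Both hold at $j=0$.

At step $j$, we have $\mathbb E_{p_j}P_j^a=P_{j-1}$. By Lemma 1(b), the maximizing action preserves the second inequality. Lemma 1(a) gives $P_j\le W^2$, so $Z_j\le8W^2/\Delta\le W^4$. Lemma 1(c) then gives $w_j\le W$, completing the induction.

Now suppose that $G_j$ lies in an interval of length $\Delta/2$ outside a set $E$ of mass at most $W^{-17}$. The set $E$ has relative mass at most $2W^{-2}$ in each of $A^\pm$. Let $m$ be the minimum of $w_j$ on $A^-\setminus E$. Since $\log w_j=G_j-G_0+\text{const}$, we have $w_j\le e^{-\Delta/2}m$ on $A^+\setminus E$. Hence
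$$P_j\le e^{-\Delta/2}m+\frac2W-\Big(1-\frac\Delta4\Big)(1-2W^{-2})\,m\le\frac2W<\frac\Delta8.$$
This contradicts the induction, because $Z_j\ge0$. ∎

*Proof of Proposition 1.* Let $\mathcal L$ be the event that some state is loud. On $\mathcal L$, either the last state is loud or Lemma 2 applies to the final run. This proves part 1.

Let $\mathcal Q$ be the event that all states are quiet and $w_j\le W$ on $S$ for all $j$. On $\mathcal Q$ we have $w=w_H\le W$. Until the first loud state, $w_j(\theta)$ is the likelihood ratio of $\Pr_\theta$ to $\Pr$, because the transition probabilities cancel. There are two ways for $\mathcal Q$ to fail first.

- A loud state is reached while the weights are at most $W$. This has $\Pr_\theta$-probability at most $W\Pr(\mathcal L)$.
- Some weight exceeds $W$ at a quiet state. Then $Z_j>W^4$ and $w_j\le W^2$, by Lemma 1. Stopped at the first failure, $Z$ is a nonnegative supermartingale under $\Pr$. So this case has $\Pr$-probability at most $W^{-4}$, and $\Pr_\theta$-probability at most $W^{-2}$.

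Adding the two cases proves part 2. ∎

### A.2. Proof of Theorem 1

**Sample size.** The survivors of step 3 have margins in an interval of length $6\zeta/\eta=\Delta/2$. By Proposition 1, that step deletes more than $W^{-17}|S|$ candidates. Step 4 removes all of $S$. Each iteration thus removes at least a $W^{-17}/2$ fraction of $\mathcal V$. Since $\log|\Theta|\le W$, there are at most $W^{19}$ iterations, and the sample complexity is at most $W^{36}$.

**Utility differences.** By Hoeffding's inequality, each winning frequency is within $W^{-3}$ of its mean, except with probability $2e^{-2W^2}$. Since $\sigma'\ge\kappa$ on $[-B,B]$, this gives
$$|y-u(\tau^2)+u(\tau^1)|\le W^{-2}.\tag{6}$$

**Scores.** Condition on the start of an iteration. If $\Pr(\mathcal L)>W^{-3}$, then step 4 is executed with probability at most $e^{-W^5}$. Otherwise $\Pr_\theta(\mathcal Q^c)\le2W^{-2}$ for every $\theta\in S$.

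In the latter case, put $Y_\theta=u(\tau^2)-u(\tau^1)-\eta F_\theta(\tau^2)$. Then $|Y_\theta|\le B+2HR\le W$ and $\mathbb E_\theta Y_\theta=J(\pi_\theta)-J(\pi_0)$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal Q}w(\theta)Y_\theta]=\mathbb E_\theta[\mathbf 1_{\mathcal Q}Y_\theta]$$
is within $2/W$ of $J(\pi_\theta)-J(\pi_0)$.

The variable $\mathbf 1_{\mathcal Q}w(\theta)Y_\theta$ is bounded by $W^2$. Its sample mean is thus within $1/W$ of its expectation, except with probability $2e^{-W^2/2}$. By (6), using $y$ in place of the true difference changes it by at most $1/W$.

Take a union bound over iterations, pairs and candidates. With probability at least $1-\delta$, (6) always holds and every score is within $4/W$ of $J(\pi_\theta)-J(\pi_0)$.

**Conclusion.** Let $\theta^\circ\in\Theta$ be within $1/W$ of $\theta^*$. By (1), Assumption 2 and (6), its residual in step 3 is at most $2\zeta+4\eta H/W+W^{-2}\le3\zeta$. So it is never deleted, and it eventually receives a score. By (2), $J(\pi_{\theta^\circ})\ge J(\pi^*)-2\eta H/W$. The output therefore has suboptimality at most $(8+2\eta H)/W\le\epsilon$. ∎

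### A.3. Proof of Theorem 2

**Parameters.** Put $m=2^k$ and $\alpha=3\sqrt{k/d}$. For small $c_3$,
$$\alpha\le1/26,\qquad \eta k^2\le1/256,\qquad 12\eta k\alpha\le\zeta.$$
Random sign vectors and Hoeffding's inequality give unit vectors $v_1,\dots,v_m\in\mathbb R^{d-1}$ with $|\langle v_a,v_b\rangle|\le\alpha$ for $a\ne b$.

Choose the integer $n\ge0$ with $\frac1{128\eta}<4k2^n\le\frac1{64\eta}$. Set
$$H_0=n+k+1\le H,\qquad \lambda_h=4k\,2^{\max(n+1-h,\,0)}.$$

**Dynamics.** There is one prompt $x$, and the environment has a hidden index $i\in[m]$. At a live state the agent guesses $a\in[m]$, and $\pi_0$ is uniform.

- A correct guess ends the episode, as does any guess at step $H_0$.
- After a wrong guess at a step $h\le n$, the episode continues.
- After a wrong guess at a step $n<h<H_0$, an observed fair coin decides whether it continues.

Ended episodes are padded with a single dummy action having zero features.

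**Policies.** Given the past guesses, define for every $a\in[m]$
$$X_j(a)=\lambda_j\langle v_{a_j},v_a\rangle\mathbf 1\{a\ne a_j\},\qquad Y_j(a)=X_j(a)\mathbf 1\{j>n\},$$
both being zero for $j\le0$. Define the offsets
$$\beta_h(a)=X_{h-1}(a)+2Y_{h-1}(a)-2Y_{h-2}(a).$$
They do not depend on $i$, and $|\beta_h|\le6\alpha\lambda_h$. Take
$$\phi(s_h,a)=\frac{(\lambda_hv_a,\ \beta_h(a))}{2\lambda_1},\qquad \theta_i=2\lambda_1(v_i,1).$$
Then $\|\phi\|\le1$ and $\|\theta_i\|\le1/\eta$.

Under $\theta_i$, the logit of action $i$ exceeds every other logit by an amount in $[\lambda_h/2,3\lambda_h/2]$. For $a\neq i$ it follows that
$$\log\frac{\pi_{\theta_i}(a|s_h)}{\pi_0(a|s_h)}=\lambda_h\langle v_a,v_i\rangle-\beta_h(i)+\big[\beta_h(a)-\lambda_h+\log m\big]-r_h,\tag{7}$$
where $0\le r_h\le me^{-2k}\le1/m$.

**Utilities.** At a coin flip, let $\xi_h=\eta(Y_h(i)-Y_{h-1}(i))$ if the episode continues, and let $\xi_h$ be the negative of this if it stops. At all other steps let $\xi_h=0$. Define
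$$u_i(\tau)=\tfrac12+\eta F_{\theta_i}(\tau)+\sum_h\xi_h .$$
Each $\xi_h$ has mean zero given $(s_h,a_h)$. Backward induction shows that $V^*(s_h)$ is the same expression with both sums restricted to the steps before $h$. Hence $\pi^*=\pi_{\theta_i}$ and $C=\sum_h\xi_h$.

This sum telescopes. If a coin stops the episode at step $h$, then
$$C=\eta\big(2Y_{h-1}(i)-Y_h(i)\big).\tag{8}$$
If the episode ends at step $h$ in any other way, then $C=\eta Y_{h-1}(i)$. In all cases $|C|\le12\eta k\alpha\le\min\{\zeta,1/4\}$. Moreover,
$$\eta|F_{\theta_i}|\le\tfrac32\eta\sum_{h\le H_0}\lambda_h\le\tfrac32\eta(2\lambda_1+4k^2)\le\tfrac14.$$
So $u_i\in[0,1]$, and both assumptions hold.

**Wrong guesses reveal almost nothing.** Consider a trajectory with no correct guess that a coin stops at step $h$. The definition of the offsets gives
$$\sum_{j\le h}\big(X_j(i)-\beta_j(i)\big)=Y_h(i)-2Y_{h-1}(i).$$
After multiplication by $\eta$, this cancels (8). By (7), $u_i(\tau)$ is then within $\eta H_0/m\le1/m$ of
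$$u_0(\tau)=\tfrac12+\eta\sum_{j\le h}\big[\beta_j(a_j)-\lambda_j+\log m\big],$$
which does not depend on $i$.

Let the null environment treat every guess as wrong and generate labels from $u_0$. Draw $i$ uniformly, and couple the runs of a learner with budget $N\ge1$ in the null environment and in environment $i$. They agree unless one of three events occurs.

- The null run guesses $i$. This has probability at most $N/m$.
- Some trajectory survives all $k$ coins. This has probability at most $N/m$.
- Before either of these, a coupled label differs. This has probability at most $N/(2m)$, since $\sigma$ is $\frac14$-Lipschitz.

The output of the null run has $\widehat\pi(i|x)>1/2$ for at most one $i$. So in environment $i$, averaged over $i$, the probability that $\widehat\pi(i|x)>1/2$ is at most $4N/m$.

**Suboptimality.** The optimal policy guesses wrongly at the first step with probability at most $me^{-\lambda_1/2}\le e^{-\lambda_1/4}$. If $\widehat\pi(i|x)\le1/2$, then (2), data processing and $\lambda_1\ge12$ give
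$$J(\pi^*)-J(\widehat\pi)\ge\eta\Big(\frac{\lambda_1}8-\log2\Big)\ge\frac{\eta\lambda_1}{16}>2^{-11}.$$
Success with probability $1/2$ therefore requires $N\ge m/8$. ∎

### A.4. Proof of Proposition 2

There is one prompt. The first action is $a\in\{0,1\}$, with feature $a$ and uniform $\pi_0$. The second action is a dummy. Action $0$ has utility $1/2$.

Action $1$ produces one of $3M$ symbols uniformly at random. A hidden, uniformly chosen third of the symbols have $Y=2b$, and the rest have $Y=-b$. The utility is $\frac12\pm2\operatorname{artanh}Y$, with one hidden sign common to all symbols.

We have $\mathbb EY=0$, while $\mu=\mathbb E[2\operatorname{artanh}Y]>0$. Thus $\theta^*=\pm\mu/\eta$, and both assumptions hold for small $b>0$. By (2), there is an $\epsilon>0$, independent of $M$, such that no policy is $\epsilon$-optimal for both signs.

Fix the budget and let $M\to\infty$. Up to vanishing total variation, the values $Y$ of different trajectories are independent of each other and of the observed symbols. A label comparing action $1$ with action $0$ then has mean $\mathbb E(1\pm Y)/2=1/2$. A label comparing equal actions has mean $1/2$ by symmetry. Since no trajectory is used twice, all labels are independent fair coins. The learner therefore succeeds with average probability at most $1/2+o(1)$. ∎

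## B. Technical Lemma

**Lemma 3 (Outlier removal in high moments).** Put $K^2=c_2(1+dL^2/\Lambda)$, where $c_2$ is a sufficiently large constant independent of $c_0$ and $c_1$. Every nonempty finite subset $\mathcal V$ of the ball of radius $R$ has a subset $S$, with $|S|\ge|\mathcal V|/2$, whose uniform distribution $\rho$ has the following property. For every affine $f$ with $\|\nabla f\|\le2H$ and every $t\ge\Delta$,
$$\rho\{|f|>t\}\le W^{-1}\quad\Longrightarrow\quad\max_S|f|\le Kt .$$

*Proof.* Let $k=\lfloor\Lambda/(2L)\rfloor\ge1$. Put $\widetilde\theta=(\theta/R,1)/\sqrt2$ and $\Phi(\theta)=\widetilde\theta^{\otimes k}$. These tensors have norm at most one and lie in a space of dimension $M=\binom{d+k}k\le\sqrt W$. On that space define
$$\Sigma_S=W^{-2k}I+\frac1{|\mathcal V|}\sum_{\theta\in S}\Phi(\theta)\Phi(\theta)^\top,\qquad \beta=6Mk\Lambda\le W/2.$$

Start from $S=\mathcal V$, and repeatedly remove a point with $\Phi(\theta)^\top\Sigma_S^{-1}\Phi(\theta)>\beta$. By the matrix determinant lemma, each removal lowers $\log\det\Sigma_S$ by at least $\beta/|\mathcal V|$. The total decrease is at most $M\log(1+W^{2k})\le\beta/2$. So at most half the points are removed.

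Let $f$ satisfy the hypothesis, and write $f(\theta)=\langle g,\widetilde\theta\rangle$. Since $|f|\le t$ somewhere on $S$, we have $\|g\|\le\sqrt2(4HR+t)\le Wt$. Put $T=\max_S|f|$. Applying Cauchy–Schwarz to $f^k=\langle g^{\otimes k},\Phi\rangle$ gives
$$T^{2k}\le\beta\big(W^{-2k}\|g\|^{2k}+\mathbb E_\rho f^{2k}\big)\le\beta\big(2t^{2k}+T^{2k}/W\big).$$
Hence $T^2\le(4\beta)^{1/k}t^2$.

Finally, $\Lambda\le4kL$, $M^{1/k}\le e(1+d/k)$, and $L^{1/k}\le\min\{L,\,1+d/k\}$. Therefore
$$(4\beta)^{1/k}\le96e\,(1+d/k)L^{1/k}\le96e\,(1+2dL/k)\le c_2(1+dL^2/\Lambda).\qquad∎$$
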